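\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newcommand{\indep}{\mathrel{\perp\mkern-9mu\perp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Skeleton Recovery in\\ Nonstationary Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data are collected over time or in several domains, the mechanisms behind them often drift together, and their unobserved parameters act as confounders. Zhang, Huang, Zhang, Sch\"olkopf and Glymour showed that conditional independence still determines the causal skeleton, provided one may condition on the time or domain index. We give a short, self-contained proof of their theorem. Each direction is one application of the same elementary step, integrating out an independent noise. The proof constructs no d-separating set and uses neither densities nor the calculus of conditional independence. It also shows that the Markov assumption can be dropped, and that faithfulness is needed only for edges between observed variables.
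\end{abstract}

\section{Introduction}
Pooling data from different periods or sites can make causally unrelated variables dependent. Two brain regions may both respond to a subject's wandering attention, and two stocks to the same change of policy. A search for causal structure that ignores such changes reports edges that do not exist.

Zhang et al.~\cite{Zhang15} proposed a remedy, later named CD-NOD~\cite{Huang20}: add the time or domain index $C$ to the data, and let it stand in for whatever has changed. Their main result~\cite[Theorem~1]{Zhang15} says that the resulting search finds exactly the true adjacencies. This needs an argument because their Markov and faithfulness assumptions concern the hidden parameters, whereas the tests condition on $C$, which may carry more information. We ask two questions about that argument:
\begin{itemize}
\item Can the theorem be read directly from the structural equations?
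\item Which of its assumptions are actually used?
\end{itemize}

Section~\ref{Sec:problem} recalls the problem and the existing proof. Section~\ref{Sec:proof} states the assumptions and gives the new proof. Section~\ref{Sec:advantage} answers the second question.

\section{Problem Setting and Earlier Work}\label{Sec:problem}

\subsection{Skeletons of Fixed Causal Models}
If a distribution is Markov and faithful to a directed acyclic graph (DAG), two variables are nonadjacent exactly when some set of other variables makes them conditionally independent~\cite{Spirtes00}. Two classical observations about this fact guide our proof. First, acyclic structural equations with independent noises automatically make each variable independent of its predecessors given its parents~\cite[Theorem~1.4.1]{Pearl00}. The first half of our proof is this standard argument, carried out with $C$ in the conditioning set. Second, finding adjacencies uses only the part of faithfulness that Ramsey, Spirtes and Zhang call adjacency-faithfulness~\cite{Ramsey06}.

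\subsection{With Changing Mechanisms}
Now let the mechanisms depend on a hidden tuple $U$ of parameters and confounders, which is a function of $C$. Write $V_i,V_j$ for two observed variables and $S$ for a set of other observed variables.

The proof in~\cite{Zhang15} has three stages. It first argues from densities that $C\indep(V_i,V_j)\mid S,U$. For a nonadjacent pair, it then takes a d-separating set in an augmented graph, applies the Markov assumption, merges the outcome with the first stage by citing~\cite{Madiman08}, applies weak union, and removes $U$ from the conditioning set. For the converse, it uses the first stage to rewrite each of the three conditional densities in a factorization, and appeals to faithfulness. The journal version restates the result~\cite[Theorem~1]{Huang20}. To our knowledge it follows the same route, and no simpler proof has been published.

Several works study neighboring settings. Joint Causal Inference~\cite{Mooij20} treats observed context variables as vertices and assumes faithfulness for the graph containing them, so no passage between $C$ and $U$ arises. G\"unther, Ninad and Runge~\cite{Gunther23} use index variables as proxies for latent contexts in time series, under Markov and faithfulness assumptions. Rabel et al.~\cite{Rabel24} derive context-specific independences from the solution functions of structural equations.

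In our proof, the nonadjacent case never passes through an independence given $U$, so the whole chain in the second stage disappears. For the converse we keep the idea of~\cite{Zhang15} that $C$ can be traded for $U$. We obtain the trade from a one-line computation on a single regression residual, which replaces the first stage and the density identities. Describing conditional independence through residuals goes back at least to Daudin~\cite{Daudin80}. None of the results just cited is used in the proof.

\section{Skeleton Recovery by Integrating Out Noise}\label{Sec:proof}

\subsection{Assumptions}\label{Sec:assumptions}
Let $G$ be a DAG on the observed variables $\V=\{V_1,\dots,V_n\}$, numbered so that parents precede children, and let $PA^k$ be the set of parents of $V_k$. Collect the confounders $g_l(C)$ and the changing parameters $\theta_k(C)$ in the tuple
\[
U=\big(g_1(C),\dots,g_L(C),\theta_1(C),\dots,\theta_n(C)\big).
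\]
Variables may take values in arbitrary measurable spaces, and all sets and functions are measurable. The model of~\cite{Zhang15} is as follows.

\begin{itemize}
\item[(A1)] For each $k$ there is a subfamily $\mathbf g^k$ of the $g_l$ such that
\[
V_k=f_k\big(PA^k,\mathbf g^k(C),\theta_k(C),\epsilon_k\big),
\]
where $C,\epsilon_1,\dots,\epsilon_n$ are independent.\footnote{Independence is meant jointly. This is how it is used in~\cite{Zhang15}, whose proof takes the noise law to be $\prod_k p(\epsilon_k)$ at every value of $C$. Section~\ref{Sec:toy} shows that the theorem requires this reading.}

\item[(A2)] Let $G^{aug}$ be $G$ together with the components of $U$ and arrows into each $V_k$ from $\theta_k(C)$ and the members of $\mathbf g^k(C)$. The law of $(\V,U)$ is Markov and faithful to $G^{aug}$. (Constant components of $U$ are left out of the graph.)
\end{itemize}

The endpoints of an edge are never d-separated, so faithfulness includes the following condition. It is the only part of (A2) we use.

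\begin{itemize}
\item[(A2$'$)] If $V_i$ and $V_j$ are adjacent in $G$ and $S\subseteq\V\setminus\{V_i,V_j\}$, then they are dependent given $S$, and also dependent given $(S,U)$.
\end{itemize}

We take conditional independence in its usual form~\cite[Proposition~6.6]{Kallenberg02}: the symmetric relation $X\indep X'\mid Z$ holds exactly when $P(X'\in A\mid X,Z)=P(X'\in A\mid Z)$ for every $A$. Equalities between random variables hold almost surely, and an empty tuple is a constant.

\subsection{Recovering the Causal Skeleton}
The procedure of~\cite{Zhang15} starts from the complete graph and deletes the edge $V_i-V_j$ whenever some of the remaining variables, possibly including $C$, make the pair independent. The next theorem says that the edges left on $\V$ are those of $G$.

\begin{Theorem}\label{thm}
Assume \textup{(A1)} and \textup{(A2)}, or merely \textup{(A1)} and \textup{(A2$'$)}, and let $i<j$. Then $G$ has no edge between $V_i$ and $V_j$ if and only if $V_i\indep V_j\mid T$ for some $T\subseteq(\V\setminus\{V_i,V_j\})\cup\{C\}$. In that case one may take $T=PA^j\cup\{C\}$.
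\end{Theorem}

\begin{proof}
Both directions use one rule. If $N$ is independent of $Y$, if $Z$ is a function of $Y$, and if $H=h(Z,N)$ is bounded, then
\begin{equation}\label{Eq:rule}
\E[H\mid Y]=\E[H\mid Z],
\end{equation}
because by Fubini's theorem both sides equal $\int h(Z,e)\,P_N(de)$. Note also that, by successive substitution in (A1), each $V_k$ is a function of $(U,\epsilon_1,\dots,\epsilon_k)$.

\medskip
Suppose there is no edge, so that $V_i\notin PA^j$. The tuple $Y=(V_i,PA^j,C)$ is a function of $(C,\epsilon_1,\dots,\epsilon_{j-1})$, and hence independent of $N=\epsilon_j$. Since $V_j$ is a function of $Z=(PA^j,C)$ and $\epsilon_j$, Eq.~\ref{Eq:rule} applies to $H=\one_A(V_j)$ for every $A$. It says that $V_i\indep V_j\mid PA^j,C$.

\medskip
For the converse, suppose $V_i\indep V_j\mid T$. If $C\notin T$, then (A2$'$) rules out an edge. So let $T=S\cup\{C\}$ with $S\subseteq\V\setminus\{V_i,V_j\}$. Fix $A$ and put $m=P(V_j\in A\mid S,U)$. For every $B$, the variable
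\[
H=\big(\one_A(V_j)-m\big)\,\one_B(S)
\]
is a function of $U$ and $N=(\epsilon_1,\dots,\epsilon_n)$. By Eq.~\ref{Eq:rule} and the definition of $m$,
\[
\E[H\mid C]=\E[H\mid U]=0.
\]
Thus $m$, which is a function of $(S,C)$, has the same integral as $\one_A(V_j)$ over every rectangle $\{S\in B,\,C\in D\}$. This gives the first equality below, and the assumed independence gives the second:
\[
m=P(V_j\in A\mid S,C)=P(V_j\in A\mid V_i,S,C).
\]
Taking expectations given $(V_i,S,U)$ yields $m=P(V_j\in A\mid V_i,S,U)$. As $A$ was arbitrary, $V_i\indep V_j\mid S,U$, and (A2$'$) rules out an edge.
\end{proof}

\section{An Advantage of the Direct Argument}\label{Sec:advantage}

\subsection{Assumptions That Can Be Dropped}
The proof uses neither the smoothness of the confounders nor the nonzero noise variances assumed in~\cite{Zhang15}. It needs no densities, and no faithfulness along the edges leaving the components of $U$.

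Dropping the Markov assumption also enlarges the class of models. The components of $U$ are roots of $G^{aug}$, so that assumption forces them to be mutually independent. This is a strong demand on functions of a single index. For instance, the simulation in~\cite[Section~6.1]{Zhang15} uses two parameters proportional to the sine and cosine of the same angle. They are dependent, since their squares are nonconstant and determine each other. Under (A1) and (A2$'$), no independence among the components of $U$ is required.

\subsection{A Toy Example on the Noise Assumption}\label{Sec:toy}
One might read the noise assumption more weakly: the noises are mutually independent, and each is separately independent of $C$. The theorem is false under that reading, even with all of (A2).

Let $g,\epsilon_1,\epsilon_2$ be independent uniform signs. Index four domains by $C=(g,\epsilon_1\epsilon_2)$, and set
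\[
V_1=g+\epsilon_1,\qquad V_2=g+\epsilon_2,
\]
with $\theta_1,\theta_2$ constant and $G$ edgeless. Then $g$ is a function of $C$, and each $\epsilon_k$ is independent of $C$.

The law of $(V_1,V_2,g)$ is Markov to $V_1\leftarrow g\rightarrow V_2$. It is also faithful, because each pair of these variables has covariance $1$ and
\[
\operatorname{Cov}(V_1,g\mid V_2=0)=\operatorname{Cov}(V_2,g\mid V_1=0)=1.
\]
However, $\operatorname{Cov}(V_1,V_2\mid C)=\epsilon_1\epsilon_2\neq0$. So neither $\emptyset$ nor $\{C\}$ makes the nonadjacent pair independent.

\section{Conclusion}
The skeleton theorem of Zhang et al.\ follows from two uses of Fubini's theorem. Integrating out one noise shows that a nonadjacent pair is separated by the index and the parents of the later variable. Integrating out all the noises shows that an independence given the index is also an independence given the hidden parameters, which faithfulness forbids for an adjacent pair.

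Like the original, the theorem concerns population-level independences and adjacencies among the observed variables. The methods of~\cite{Zhang15} for detecting every changing mechanism and for orienting edges rest on further assumptions, which we have not examined.

\end{document}
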